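\documentclass[12pt]{report}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Mm}{\mathfrak{M}}
\DeclareMathOperator{\KL}{KL}

\title{The Resolution Limit of Message Passing\\ on Latent Position Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent position graph with connection radius $h$ and mean degree $D$, the average of the neighbouring labels predicts an $a$-H\"older function with squared bias $h^{2a}$. We determine how much of this bias message passing can remove. When the Fourier transform of the kernel decays like $\|u\|^{-\beta}$, the limit is $h^{2a}D^{-a/\beta}$. It applies to every linear aggregation of features learned on the labelled graph, however these features are computed. On sparse graphs it also applies to all nonlinear Graph Neural Networks, with any training algorithm, within a budget that allows nearly logarithmic depth and nearly linear size. One explicit linear filter attains the limit, even at bounded degree, and this yields minimax rates for both classes. Estimating the latent positions beats the limit by a power of $D$.
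\end{abstract}

\tableofcontents

\chapter{Introduction}

Consider a graph with nodes $0,1,\dots,n$ and adjacency matrix $A$, in which each node $i\geq1$ carries a real label $Y_i$. Node regression asks for a prediction at node $0$. The basic operation for this task is \textit{mean aggregation},
\begin{equation}\label{meanagg}
G(w)=\frac1{\hat d}\sum_{i=1}^nA_{0i}w_i,\qquad \hat d=\sum_{i=1}^nA_{0i},\qquad w\in\mathbb R^n,
\end{equation}
with $G(w)=0$ if $\hat d=0$. Gjorgjevski \cite{G23} named $G(Y)$ the Graphical Nadaraya-Watson (GNW) estimator and bounded its risk on a Latent Position Model by a multiple of $h^{2a}+1/D$. Here $a$ is the H\"older exponent of the regression function, $D$ is the mean degree, and the bandwidth $h$ is imposed by the graph. That report was meant as a first step towards a statistical theory of Graph Neural Networks (GNNs). It ends by asking how spectral methods compare with GNW, and whether anything is gained by estimating the latent positions.

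These questions call for lower bounds on whole classes of methods. We prove such bounds and match them. Suppose that $h$ is fixed, that $D$ is large but at most $\log n$, and that the Fourier transform of the kernel decays like $\|u\|^{-\beta}$ with $\beta>d+2$, where $d$ is the latent dimension. The best worst-case risks are then of the following orders.
\begin{center}
\begin{tabular}{l|cc}
 & linear last layer & nonlinear last layer\\ \hline
features computed locally & $D^{-a/\beta}$ & $D^{-a/\beta}$\\
features from the whole labelled graph & $D^{-a/\beta}$ & at most $D^{-a}$
\end{tabular}
\end{center}
Neither nonlinearity nor global information improves the rate by itself, but the two together do. Theorem \ref{main} gives the precise statement, with the dependence on $n$, on $h$ and on the depth.

\section{Nonparametric Regression and Deconvolution}

With observed covariates, the minimax risk over $a$-H\"older functions is of order $n^{-2a/(2a+d)}$ \cite{Stone,GKKW}. It is reached by averaging at the scale $\tau=n^{-1/(2a+d)}$. We are interested in the case $h\geq\tau$, in which GNW averages over too large a region.

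A classical remedy is to modify the labels before averaging them, which is known as \textit{data sharpening} \cite{CHR}. On a random graph this is a noisy deconvolution. Mean aggregation multiplies a wave of frequency $\xi$ by a factor $\lambda(\xi)\approx(h\|\xi\|)^{-\beta}$, and it adds a sampling error of relative size $D^{-1/2}$. The wave can be restored when
\begin{equation*}
D\lambda(\xi)^2\gg1 .
\end{equation*}
The quantity on the left is the one in the \textit{Kesten-Stigum} condition for branching processes \cite{KS}. It singles out the wavelength $hD^{-1/(2\beta)}$, which we call the \textbf{resolution limit}.

The graph locates its nodes more accurately than this, through its low frequencies. However, if the labels contain no low frequency, a local method has nothing against which to measure a position.

\section{Background on Message Passing in Random Graphs}

The closest work is the sequel \cite{GKBD} to \cite{G23}. It inserts estimated latent distances into a Nadaraya-Watson estimator and recovers the classical rate for some bandwidths, on graphs without a sparsity factor. Consistency of spectral methods for node classification goes back to \cite{Tang}. Keriven and Vaiter \cite{KV} describe the functions that GNNs compute in the limit of large random graphs, and show that positional encodings enlarge this class. Loukas \cite{Loukas} views GNNs as distributed algorithms and derives worst-case bounds on their depth and width. Recent statistical analyses of node-level learning include \cite{CDKS,KVi,LLA}. We are not aware of an earlier minimax rate for the class of message passing methods in the model of \cite{G23}.

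In sparse block models it is well known that local algorithms need side information to break symmetry, and that their power is tied to reconstruction on trees \cite{EKPS,KMS}. A Kesten-Stigum dichotomy for the value of depth in node classification is given in \cite{Baranwal}. We take the comparison with a tree from this literature, and the information contraction argument from \cite{ES}. Our setting has infinitely many frequencies, and the threshold becomes a rate of convergence. We must also handle networks that are trained on the graph in which they predict.

\section{Framework and Notation}

The latent positions $X_0,\dots,X_n$ are i.i.d.\ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with a density $p$ such that $p_0\leq p\leq1/p_0$. Given the positions, edges are independent, and $\{i,j\}$ is present with probability $k_n(X_i,X_j)$, where
\begin{equation*}
k_n(x,z)=\alpha K\Big(\frac{x-z}h\Big),\qquad 0<\alpha\leq1,\quad 0<h\leq\tfrac14 .
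\end{equation*}
Here $x-z$ is taken in $[-\frac12,\frac12)^d$. The kernel $K\colon\mathbb R^d\to[0,1]$ is even, vanishes outside the unit ball and has positive integral. The labels are $Y_i=f(X_i)+\epsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. For a fixed $0<a\leq1$, the regression function lies in
\begin{equation*}
\Sigma=\{f:\ \|f\|_\infty\leq1,\ |f(x)-f(z)|\leq\|x-z\|^a\text{ for all }x,z\}.
\end{equation*}
The integrated risk of a prediction $\hat f$ is $\Risk(\hat f,f)=\E[(\hat f-f(X_0))^2]$.

The \textit{training data} are the graph on the nodes $1,\dots,n$ and their labels. We study two classes of estimators.

\paragraph{Linear read-outs} These are the estimators
\begin{equation}\label{readout}
\hat f=\hat d^{\,-\gamma}\sum_{i=1}^nA_{0i}w_i\qquad(\hat f=0\text{ if }\hat d=0),
\end{equation}
where $\gamma\in[0,1]$ is fixed and $w\in\mathbb R^n$ is an arbitrary measurable function of the training data. The class contains GNW and the out-of-sample (Nystr\"om) extension of any linear combination of eigenvectors of the adjacency or random walk matrix. It contains kernel ridge regression with any kernel that is bilinear in the adjacency vectors. It also contains any GNN run on the labelled graph and followed by a linear aggregation.

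\paragraph{$(L,B)$-networks} The \textit{view of depth} $L$ of node $0$ consists of the nodes within graph distance $L$, with their indices and labels, and of the edges having an endpoint at distance less than $L$. A \textit{rule of depth} $L$ is a measurable function of this view. For integers $L,B\geq1$, an $(L,B)$-network is a list of $2^B$ such rules, fixed in advance, together with an algorithm that selects one of them from the training data. This covers every message passing network with $L$ layers and $B$ bits of trained parameters, whatever its width, aggregation, attention mechanism or activation.

\paragraph{Notation} With $\widehat K(u)=\int K(x)e^{-2\pi iu\cdot x}dx$, we set
\begin{equation*}
N=nh^d,\qquad D=\alpha N\!\int\! K,\qquad \kappa(x)=\frac{K(x/h)}{h^d\int K},\qquad \lambda(\xi)=\frac{\widehat K(h\xi)}{\widehat K(0)}\quad(\xi\in\mathbb Z^d).
\end{equation*}
Thus $k_n(x,z)=\frac Dn\kappa(x-z)$, and $\kappa$ is a probability density on $\mathbb T^d$ with Fourier coefficients $\lambda(\xi)$. A function is identified with its vector of values at $X_1,\dots,X_n$ when needed. We write $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$ and $\|w\|_n^2=\langle w,w\rangle_n$, while $\|\cdot\|_2$ is the norm of $L^2(\mathbb T^d)$. Positive constants $c,C,D_0,n_0$ depend only on $d,a,\sigma,p_0,K$ and the exponent $\beta$ introduced below.

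If $h\geq\tau$, then $N\geq n^{2a/(2a+d)}$. For $n\geq n_0$, Chernoff's bound on a grid with mesh of order $h$ then gives an event $\Ev_0$, determined by $X_1,\dots,X_n$ and of probability at least $1-n^{-10}$, with the following properties. Every cube of side $2h$ contains at most $CN$ labelled nodes, and
\begin{equation}\label{counts}
\bar d(x):=\sum_{i=1}^nk_n(x,X_i)\leq C_1D\quad\text{for all }x .
\end{equation}
If $K$ is continuous, then moreover every cube of side $h$ contains at least $cN$ labelled nodes, and $\bar d(x)\geq c_1D$ for all $x$.

\section{Outline}

\subsection*{Chapter \ref{chap2}}
This chapter makes no regularity assumption on $K$. Section \ref{sec:lin} shows that linear read-outs cannot predict a wave with $D\lambda(\xi)^2\leq c$. Sections \ref{sec:tree} and \ref{sec:net} prove a corresponding bound for all $(L,B)$-networks with $\alpha BD^{2L-1}\leq c$.

\subsection*{Chapter \ref{chap3}}
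We construct a \textbf{sharpened GNW} estimator, which is both a linear read-out and a rule of depth $O(\sqrt D\log(D/h))$, and we prove that its risk is at most
\begin{equation*}
C\big(n^{-\frac{2a}{2a+d}}+h^{2a}D^{-a/\beta}\big).
\end{equation*}
Section \ref{sec:pos} analyses an estimator based on estimated positions, for comparison. Section \ref{sec:disc} combines these results into the main theorem.

\chapter{Statistical limits of message passing}\label{chap2}

Throughout this chapter $p\equiv1$, and the regression function is a wave
\begin{equation}\label{wave}
f=\delta\varphi,\qquad\varphi(x)=\cos(2\pi\xi\cdot x),\qquad\xi\in\mathbb Z^d\setminus\{0\},\quad\delta>0 .
\end{equation}
It belongs to $\Sigma$ when $2\pi\delta\leq\|\xi\|^{-a}$. The lower bounds remain valid if the estimator is designed for this particular $f$, and if $X_1,\dots,X_n$ are added to the training data.

\section{Linear Read-outs}\label{sec:lin}

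To reproduce a strongly damped wave, a linear read-out needs large features $w_i$. Large features in turn create a large variance.

\begin{theorem}{\textbf{(Limit of linear read-outs)}}\label{lin}
Suppose that $K$ is continuous or $\alpha\leq\frac12$. Let $h\geq\tau$, $D\geq D_0$ and $n\geq n_0$. If $D\lambda(\xi)^2\leq c$, then every linear read-out satisfies $\Risk(\hat f,f)\geq c\delta^2$.
\end{theorem}
\begin{proof}
We may assume that $\Risk(\hat f,f)\leq\delta^2$, so that $\E[\hat f^2]\leq4\delta^2$. By hypothesis $\int K(1-\alpha K)\geq\theta\int K$ for some $\theta>0$ depending only on $K$.

Condition on the training data, on positions $X_1,\dots,X_n$ in $\Ev_0$, and on $X_0=x$. Put $k_i=k_n(x,X_i)$ and $S=\sum_iA_{0i}w_i$. The second moment of $S$ is at least its variance, and $S^2\leq\hat d\sum_iA_{0i}w_i^2$. Hence
\begin{equation*}
\E[S^2\I(\hat d\leq4C_1D)]\geq\sum_ik_i(1-k_i)w_i^2-\sum_ik_iw_i^2\,\E[\hat d\,\I(\hat d>4C_1D)\mid A_{0i}=1].
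\end{equation*}
By \eqref{counts} and Chernoff's bound, the last expectation is at most $\theta/2$ for $D\geq D_0$. The integral of the right side over $x$ is therefore at least $\theta D\|w\|_n^2/2$. Removing the conditioning, we get
\begin{equation}\label{wsmall}
D^{1-2\gamma}\,\E[\|w\|_n^2\I(\Ev_0)]\leq C\,\E[\hat f^2]\leq C\delta^2 .
\end{equation}

We test the error against $Z=(\hat d/D)^\gamma\varphi(X_0)\I(\Ev_0)\I(\hat d>0)$, which cancels the denominator in \eqref{readout}. Since $\kappa*\varphi=\lambda(\xi)\varphi$, Equation \eqref{wsmall} gives
\begin{equation*}
|\E[\hat fZ]|=D^{1-\gamma}\big|\lambda(\xi)\,\E[\langle w,\varphi\rangle_n\I(\Ev_0)]\big|\leq C\sqrt D\,|\lambda(\xi)|\,\delta .
\end{equation*}
This is at most $\delta/32$ when $D\lambda(\xi)^2$ is small enough. The variable $\hat d$ is binomial with mean $D$, so $\E[Z^2]\leq3$. Moreover, the events $\Ev_0$, $\{\hat d\geq D/2\}$ and $\{\varphi(X_0)^2\geq\frac12\}$ hold together with probability at least $\frac14$, so $\E[f(X_0)Z]\geq\delta/16$. By the Cauchy-Schwarz inequality, $3\Risk(\hat f,f)\geq(\delta/32)^2$.
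\end{proof}

\section{Information on a Tree}\label{sec:tree}

For $U\subseteq\{1,\dots,n\}$, let $Q_U$ be the law of the following random tree. The root has a uniform position. Each vertex at depth less than $L$ has, independently for each $i\in U$ and with probability $D/n$, a child with index $i$. A child is displaced from its parent by an independent vector of density $\kappa$. Each vertex $v$ other than the root has a label $Y_v=f(X_v)+\epsilon_v$, with independent noise. Rules are extended arbitrarily to trees with repeated indices. We set
\begin{equation*}
\Gamma(\xi)=2D\sum_{j\in\mathbb Z\setminus\{0\}}\lambda(j\xi)^2 .
\end{equation*}

\begin{lemma}\label{tree}
Suppose that
\begin{equation}\label{weak}
\delta^2\sum_{s=1}^L\Gamma(\xi)^s\leq\frac{\sigma^2}{16}.
\end{equation}
Then, under $Q_U$, every rule misses the value of $f$ at the root by at least $\delta/2$ with probability at least $1/5$.
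\end{lemma}
\begin{proof}
Fix the shape and the indices of the tree, which are independent of the position of the root and of the displacements. The phases $\theta_v=\xi\cdot X_v \bmod 1$ are uniform on the circle. Their increments along the edges are independent and have Fourier coefficients $\lambda(j\xi)$. The labels depend on the positions only through the phases.

Let $\mathbf Y_u$ be the labels in the subtree of $u$, including $Y_u$. Let $v$ be the parent of $u$. Since $\theta_v$ is uniform, the increment $\theta_v-\theta_u$ is independent of $(\theta_u,\mathbf Y_u)$. So if $\nu$ is the law of $\theta_u$ given $\mathbf Y_u$, the law $\nu'$ of $\theta_v$ given $\mathbf Y_u$ has Fourier coefficients $\lambda(j\xi)\hat\nu(j)$. Denote the uniform law by $\nu_0$. Pinsker's inequality gives $|\hat\nu(j)|^2\leq2\KL(\nu\|\nu_0)$ for $j\neq0$, and hence
\begin{equation*}
\KL(\nu'\|\nu_0)\leq\chi^2(\nu'\|\nu_0)=\sum_{j\neq0}\lambda(j\xi)^2|\hat\nu(j)|^2\leq\frac{\Gamma(\xi)}D\KL(\nu\|\nu_0).
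\end{equation*}
In terms of mutual information, $I(\theta_v;\mathbf Y_u)\leq\frac{\Gamma(\xi)}DI(\theta_u;\mathbf Y_u)$.

Given $\theta_u$, the label $Y_u$ and the labels of the subtrees of the children of $u$ are independent. The information they carry about $\theta_u$ is therefore subadditive. Also $I(\theta_u;Y_u)\leq\delta^2/(4\sigma^2)$, by the capacity bound for the Gaussian channel. By induction from the leaves, the information in all the labels about the phase of the root is at most
\begin{equation*}
\frac{\delta^2}{4\sigma^2}\sum_{u\neq\text{root}}\Big(\frac{\Gamma(\xi)}D\Big)^{\operatorname{depth}(u)} .
\end{equation*}
There are at most $D^s$ vertices at depth $s$ on average. After averaging over the shape and the indices, the information is at most $1/64$ by \eqref{weak}.

By Pinsker's inequality, the joint law of the root phase $\theta$ and the observations is within $1/10$ of the product law in total variation. Under the product law, the events $\cos2\pi\theta\geq\frac12$ and $\cos2\pi\theta\leq-\frac12$ each have probability $\frac13$, and any given prediction errs by at least $\delta/2$ on one of them. Finally, $\frac13-\frac1{10}>\frac15$.
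\end{proof}

\section{Trained Networks}\label{sec:net}

Lemma \ref{tree} concerns a fixed rule, whereas a trained rule depends on the neighbourhood to which it is applied. We deal with this by testing all the rules at many new nodes at once.

Attach $M$ conditionally independent copies $o_1,\dots,o_M$ of node $0$ to the same labelled graph. The view of each copy is taken in the graph formed by that copy and the labelled nodes. Reveal these views one after another, together with the positions of their nodes, and let $\mathcal H_j$ be the information in the first $j$ of them.

Call a node \textit{opened} if it is at distance less than $L$ from the root of a revealed view. All its edges to labelled nodes are then known. After $j$ views, let $S_j$ be the number of opened nodes, $V_j$ the number of labelled nodes seen, and $U_j$ the set of labelled nodes not yet seen. Define the decreasing events
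\begin{equation*}
\mathcal G_j=\{S_j\leq20MD^{L-1},\ V_j\leq20MD^L\}.
\end{equation*}
The expected number of paths of length $s$ from a copy is at most $D^s$. For $D\geq2$, Markov's inequality thus gives $\Prob(\mathcal G_M)\geq0.8$.

\begin{lemma}\label{coupling}
For every $\eta\in(0,1)$ there is $c(\eta)>0$ with the following property. Let $D\geq2$ and $\alpha MD^{2L-1}\leq c(\eta)$. Then on $\mathcal G_{j-1}$, the law of the view of $o_j$ and its positions, given $\mathcal H_{j-1}$, is within $\eta$ of $Q_{U_{j-1}}$ in total variation.
\end{lemma}
\begin{proof}
We drop the index $j-1$ and write $n'=n-V$ and $c_n=D/n\leq\alpha$. For small $c(\eta)$ we have $\alpha\leq\frac12$, $\alpha S\leq\frac12$ and $n'\geq n/2$. Given $\mathcal H$, the positions of the nodes in $U$ are i.i.d., with a density $\pi$ proportional to $\prod_{u\text{ opened}}(1-k_n(X_u,\cdot))$. Consequently
\begin{equation*}
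1-\alpha S\leq\pi\leq(1-c_nS)^{-1}.
\end{equation*}
Given the positions, the edges and noise variables not yet revealed have their original law.

Fix a tree with distinct indices in $U$, having $s$ vertices at depth less than $L$ and $v$ vertices other than the root. Fix also its positions, and let $W$ be the product of $k_n$ over its edges. Its density under $Q_U$ is $W(1-c_n)^{n's-v}$. Its conditional density as the view of $o_j$ is at least
\begin{equation*}
W\,(1-\alpha S)^v\,(1-\alpha)^{s(v+V)}\Big(1-\frac{c_ns}{1-c_nS}\Big)_+^{n'} .
\end{equation*}
The three factors after $W$ account for the density $\pi$, for the absence of further edges to nodes of the tree or to nodes already seen, and for the absence of edges to the rest of $U$. Given the positions, the labels have the same law in the two models.

With $Q_U$-probability at least $1-\eta/2$ we have $s\leq8D^{L-1}/\eta$ and $v\leq8D^L/\eta$. For such trees we use $-y-y^2\leq\log(1-y)\leq-y$ on $[0,\frac12]$. The terms $n'c_ns$ cancel, and the logarithm of the ratio of the two densities is at least
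\begin{equation*}
-C\alpha\big(Sv+sv+sV+DsS+Ds^2\big)\geq-C\eta^{-2}\alpha MD^{2L-1}.
\end{equation*}
Given such a shape, an index is repeated under $Q_U$ with probability at most $v^2/n'\leq C\eta^{-2}\alpha D^{2L-1}$. For small $c(\eta)$, the ratio is therefore at least $1-\eta/4$ on a set of $Q_U$-probability at least $1-3\eta/4$.
\end{proof}

\begin{theorem}{\textbf{(Limit of trained networks)}}\label{net}
There is an absolute constant $c>0$ such that, if $D\geq2$, $\alpha BD^{2L-1}\leq c$ and \eqref{weak} holds, then every $(L,B)$-network satisfies
\begin{equation*}
\Risk(\hat f,f)\geq\delta^2/100 .
\end{equation*}
\end{theorem}
\begin{proof}
Take $M=256B$ and fix one of the $2^B$ rules. Let $Z_j$ indicate the event that this rule errs by at least $\delta/2$ at $o_j$, or that $\mathcal G_{j-1}$ fails. Lemmas \ref{tree} and \ref{coupling}, with $\eta=1/20$, give $\Prob(Z_j=1\mid\mathcal H_{j-1})\geq1/8$. Thus $\sum_jZ_j$ stochastically dominates a binomial variable with parameters $M$ and $1/8$, and
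\begin{equation*}
\Prob\Big(\sum_jZ_j<M/16\Big)\leq e^{-M/64}=e^{-4B}.
\end{equation*}
With probability at least $0.8-2^Be^{-4B}>0.75$, every rule in the list therefore errs by at least $\delta/2$ at $M/16$ or more of the copies. This includes the rule selected by training. The selection does not depend on the copies, so the expected squared error at each copy equals $\Risk(\hat f,f)$. Hence $\Risk(\hat f,f)\geq0.75\,\delta^2/64$.
\end{proof}

The next result shows that the power $L$ in \eqref{weak} reflects the true effect of depth.

\begin{proposition}\label{waveupper}
If $D\lambda(\xi)^2\geq2$ and $\alpha D^{2L-1}\leq c(\eta)$, then some rule of depth $L$ satisfies
\begin{equation*}
\Risk(\hat f,f)\leq\frac{\sigma^2}{(D\lambda(\xi)^2)^L}+\frac{2\delta^2}{D\lambda(\xi)^2}+4\eta\delta^2 .
\end{equation*}
\end{proposition}
\begin{proof}
Under $Q_{\{1,\dots,n\}}$, let $W_s$ be the sum of the labels at depth $s$, divided by $(D\lambda(\xi))^s$. Given the position $x$ of the root, its mean is $f(x)$. Decomposing over the children of the root shows that its mean squared error $v_s$ satisfies $v_s\leq(v_{s-1}+\delta^2)/(D\lambda(\xi)^2)$, with $v_0=\sigma^2$. We truncate $W_L$ to $[-\delta,\delta]$ and apply Lemma \ref{coupling} with $M=1$.
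\end{proof}

\chapter{Bias and Risk of the sharpened GNW}\label{chap3}

To turn Chapter \ref{chap2} into rates, and to attain these rates, we need information on $\widehat K$.

\begin{assumption}\label{A1}
For some $\beta>1/2$, $|\widehat K(u)|\leq C(1+\|u\|)^{-\beta}$ for all $u$.
\end{assumption}
\begin{assumption}\label{A2}
$K$ is continuous, $\widehat K\geq0$, and $\beta>d+2$.
\end{assumption}
\begin{assumption}\label{A3}
$\widehat K(u)\geq c(1+\|u\|)^{-\beta}$ for all $u$.
\end{assumption}

The first two assumptions imply that $K$ is of class $C^2$. All three hold for the Wendland kernels, with $\beta=d+3,d+5,\dots$ \cite[Chapter 10]{Wendland}. In Sections \ref{sec:ideal} to \ref{sec:pos} we suppose that Assumptions \ref{A1} and \ref{A2} hold and that
\begin{equation}\label{regime}
\tau\leq h\leq\tfrac14,\qquad D\geq D_0\log(1/h),\qquad n\geq n_0 .
\end{equation}
For fixed $h$ this allows bounded degrees. Of the noise distribution we use only its mean and variance.

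The tuning parameter is an integer $1\leq\ell\leq\sqrt D$. It determines an eigenvalue threshold and a frequency cut-off,
\begin{equation*}
t=1/\ell,\qquad R=\ell^{1/\beta}/h .
\end{equation*}
For $D_0$ large enough, each of the terms $e^{-cD}$ below satisfies
\begin{equation}\label{negl}
e^{-cD}\leq h^2/D\leq R^{-2a}.
\end{equation}

\section{Ideal Labels}\label{sec:ideal}

We first show that GNW would have a small risk if it were given suitable labels. As in \cite{G23}, let $b_n(w,x)=\kappa*(wp)(x)/\kappa*p(x)$ be the mean of $w$ at a neighbour of $x$.

\begin{lemma}\label{ideal}
Under Assumption \ref{A3}, for every $f\in\Sigma$ there is a function $w^*$ such that
\begin{equation*}
\|w^*-f\|_2\leq C\ell R^{-a},\qquad\E[(G(w^*)-f(X_0))^2]\leq CR^{-2a}.
\end{equation*}
In particular $\|w^*\|_2^2\leq CD$.
\end{lemma}
\begin{proof}
Let $u(x)=\int(f(x)-f(z))\kappa(x-z)p(z)dz$, so that $|u|\leq Ch^a$. Since $K$ is Lipschitz, for $\|x-x'\|\leq h$ we have
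\begin{equation*}
|u(x)-u(x')|\leq C\|x-x'\|^a+Ch^a\|x-x'\|/h .
\end{equation*}
Thus $u$ is $a$-H\"older with a constant independent of $h$. Averaging Parseval's identity for $u(\cdot+y)-u$ over $\|y\|\leq1/r$ gives
\begin{equation}\label{tail}
\sum_{\|\xi\|>r}|\hat u(\xi)|^2\leq Cr^{-2a}\qquad(r\geq1).
\end{equation}
Let $u_R$ be the part of $u$ with frequencies $\|\xi\|\leq R$. Let $v$ be the trigonometric polynomial with $\kappa*v=u_R$, and set $w^*=f+v/p$. By Assumption \ref{A3} and \eqref{tail},
\begin{equation*}
\|v\|_2^2\leq Ch^{2a}\sum_{j\geq0:\,2^j\leq hR}2^{2(\beta-a)j}\leq C\ell^2R^{-2a}.
\end{equation*}
This proves the first claim. Moreover $b_n(w^*,\cdot)-f=(u_R-u)/\kappa*p$, which has squared norm at most $CR^{-2a}$.

Given $X_0=x$ and the value of $\hat d\geq1$, the positions of the neighbours are i.i.d. The variable $\hat d$ is binomial with mean at least $p_0D$, so $\E[\I(\hat d\geq1)/\hat d]\leq2/(p_0D)$. We obtain a local form of the variance bound of \cite{G23}:
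\begin{equation*}
\E[(G(w^*)-f(x))^2\mid X_0=x]\leq(b_n(w^*,x)-f(x))^2+\frac{2\,b_n((w^*-f(x))^2,x)}{p_0D}+e^{-p_0D}.
\end{equation*}
The numerator integrates to at most $C(h^{2a}+\|v\|_2^2)\leq C\ell^2R^{-2a}$. We conclude with $\ell^2\leq D$ and \eqref{negl}.
\end{proof}

\section{Spectrum of the Trimmed Graph}

Fix $\Lambda=\max(2e^2C_1,4/p_0)$. In the labelled graph, call a node \textit{heavy} if its degree exceeds $\Lambda D$. Delete all edges at heavy nodes, let $A'$ be the resulting $n\times n$ adjacency matrix, and set
\begin{equation*}
P_{ij}=A'_{ij}/\tilde d_i,\qquad\tilde d_i=\max\Big(\sum_jA'_{ij},\,D/\Lambda\Big)\in[D/\Lambda,\Lambda D].
\end{equation*}
The matrix $P$ performs mean aggregation at most nodes. It is substochastic, and it is conjugate to a symmetric matrix by $\operatorname{diag}(\tilde d_i^{1/2})$, whose condition number is at most $\Lambda$. So its eigenvalues $\mu$ lie in $[-1,1]$, and the usual bounds of the spectral calculus hold up to a factor $\Lambda$.

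\begin{lemma}\label{insample}
The function of Lemma \ref{ideal} satisfies $\E\|Pw^*-f\|_n^2\leq CR^{-2a}$.
\end{lemma}
\begin{proof}
Call $i$ regular if its degree lies in $[D/\Lambda,\Lambda D]$ and it has no heavy neighbour. At a regular node, $(Pw^*)_i$ is the average of $w^*$ over the neighbours. The proof of Lemma \ref{ideal} applies to this average, with $n-1$ in place of $n$.

By Chernoff's bound and a union bound over the neighbours, $i$ is irregular with probability at most $Ce^{-cD}$. The same holds given $X_i$, $X_j$ and $A_{ij}=1$. Since $(Pw^*)_i^2\leq\frac\Lambda D\sum_jA_{ij}w^*(X_j)^2$, irregular nodes contribute at most $Ce^{-cD}(1+\|w^*\|_2^2)$, and \eqref{negl} applies.
\end{proof}

We use two published concentration results.

\paragraph{Trimmed graphs \cite{LLV}} Consider a graph on $\nu$ nodes with independent edges of probabilities at most $\alpha$, and let $r\geq1$. The following holds with probability at least $1-\nu^{-r}$. If the edges at any set of at most $10/\alpha$ nodes are deleted, and the remaining degrees are at most $d'$, then the new adjacency matrix is within $Cr^{3/2}(\sqrt{\nu\alpha}+\sqrt{d'})$ of the expectation of the original one, in operator norm.

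\paragraph{Covariance operators \cite{Oliveira}} Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with $\|\zeta_1\|^2\leq M$ and $\|\E[\zeta_1\otimes\zeta_1]\|\leq1$. Then $\|\frac1n\sum_i\zeta_i\otimes\zeta_i-\E[\zeta_1\otimes\zeta_1]\|\leq\frac12$ with probability at least $1-4n^2e^{-cn/M}$.

\medskip
Let $\bar A=[k_n(X_i,X_j)]_{1\leq i,j\leq n}$. Let $H$ be the Hilbert space with reproducing kernel $\kappa(x-z)$. Its norm is $\|u\|_H^2=\sum_\xi|\hat u(\xi)|^2/\lambda(\xi)$, with $0/0=0$.

\begin{lemma}\label{spectrum}
There is a constant $C_*\geq1$ with the following property. Let $\ell\leq\sqrt D/C_*$ and $R\leq\tau^{-1}\log n$. Then there is an event $\Ev\subseteq\Ev_0$ of probability at least $1-Cn^{-10}$, determined by the positions of the labelled nodes and the edges between them, on which
\begin{enumerate}
\item[(a)] $\|A'-\bar A\|\leq C\sqrt D$;
\item[(b)] $\big|\|u\|_n^2-\int u^2p\big|\leq\frac12\int u^2p+\frac t{32\Lambda}\|u\|_H^2$ for all $u\in H$;
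\item[(c)] each of $\bar A/D$, $A'/D$ and $P$ has at most $CR^d$ eigenvalues of modulus larger than $t/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on positions in $\Ev_0$, and divide the torus into equal cubes of side between $h$ and $2h$. Let $s=\lceil1/\alpha\rceil$. If $s$ given nodes are all heavy, they meet at least $s\Lambda D/2$ edges, while the expected number is at most $sC_1D$. This has probability at most $e^{-s\Lambda D/2}$. A cube contains at most $(CN/s)^s\leq(CD)^s$ sets of $s$ nodes. So it has at most $1/\alpha$ heavy nodes, except with probability $e^{-sD}\leq e^{-cN}$.

We apply \cite{LLV} to the graph induced on each pair of equal or adjacent cubes. It has between $cN$ and $CN$ nodes, and $N$ is at least a power of $n$. A large constant $r$ therefore permits a union bound over the pairs, and all blocks of $A'-\bar A$ have norm at most $C\sqrt D$. (The diagonal of $\bar A$ contributes at most $1$.) Each row of blocks has at most $3^d$ nonzero blocks, which proves (a).

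(b) Give $H$ the squared norm $\int u^2p+\frac t{16\Lambda}\|u\|_H^2$. Evaluation at a point is then represented by a vector whose squared norm is at most
\begin{equation*}
\sum_\xi\frac{\lambda(\xi)}{p_0\lambda(\xi)+t/(16\Lambda)}\leq CR^d+\frac Ct\sum_{\|\xi\|>R}(h\|\xi\|)^{-\beta}\leq CR^d .
\end{equation*}
At a random point of density $p$, the second moment operator of this vector has norm at most $1$. Since $n/R^d$ is at least a power of $n$, the claim follows from \cite{Oliveira}.

(c) The nonzero eigenvalues of the positive semidefinite matrix $\bar A/D$ are those of the quadratic form $\|u\|_n^2$ on $(H,\|\cdot\|_H)$. Suppose that $\hat u(\xi)=0$ for $\|\xi\|\leq C'R$, with $C'$ a large constant. Assumption \ref{A1} and (b) then give $\|u\|_n^2\leq\frac t{16\Lambda}\|u\|_H^2$. By the min-max principle, at most $CR^d$ eigenvalues of $\bar A/D$ exceed $t/(16\Lambda)$. By (a), for $C_*$ large, at most $CR^d$ singular values of $A'/D$ exceed $t/(8\Lambda)$. Passing to the symmetric form of $P$ multiplies singular values by at most $\Lambda$.
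\end{proof}

The next lemma transfers error bounds from the labelled graph to the new node.

\begin{lemma}\label{transfer}
Condition on the training data and on $X_1,\dots,X_n$. On $\Ev$, every $e\in\mathbb R^n$ satisfies
\begin{equation*}
\E[G(e)^2]\leq C\big(\|Pe\|_n+t\|e\|_n\big)^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $u=\frac1n\sum_ie_i\kappa(\cdot-X_i)$. We have
\begin{equation*}
G(e)^2\leq\frac C{D^2}\Big(\sum_iA_{0i}e_i\Big)^2+\I(\hat d<c_1D/2)\sum_iA_{0i}e_i^2 .
\end{equation*}
Given $X_0=x$, the first sum has mean $Du(x)$ and variance at most $\sum_ik_n(x,X_i)e_i^2$. Also $\Prob(\hat d<c_1D/2\mid A_{0i}=1)\leq e^{-cD}$. Integrating over $x$ gives
\begin{equation*}
\E[G(e)^2]\leq C\int u^2p+C\|e\|_n^2/D .
\end{equation*}
Since $\|u\|_H^2=\langle e,u\rangle_n$, Lemma \ref{spectrum}(b) gives $\int u^2p\leq2\|u\|_n^2+t\|e\|_n\|u\|_n$. By Lemma \ref{spectrum}(a),
\begin{equation*}
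\|u\|_n=\|\bar Ae\|_n/D\leq\Lambda\|Pe\|_n+C\|e\|_n/\sqrt D .
\end{equation*}
It remains to recall that $1/\sqrt D\leq t$.
\end{proof}

\section{Integrated risk}

We need a polynomial that is close to $1/\mu$ for $|\mu|\gg t$ and very small for $|\mu|\ll t$. Let $\ell\geq9$ be odd, let $T_\ell$ be the Chebyshev polynomial, and let $m=\lceil\log_4(D/h)\rceil$. Define
\begin{equation*}
s(\mu)=1-\Big(\frac{T_\ell(\mu)}{\ell\mu}\Big)^2,\qquad g=\sum_{j=m}^{2m}\binom{2m}js^j(1-s)^{2m-j},\qquad q(\mu)=\frac{g(\mu)}\mu .
\end{equation*}
These are polynomials, and $q$ has degree less than $4m(\ell-1)$.

\begin{lemma}\label{filter}
For $\mu\in[-1,1]$,
\begin{align}
(|\mu|+t)\,|q(\mu)|&\leq4\,\I(|\mu|>t/8)+7\cdot4^{-m},\label{f1}\\
(|\mu|+t)\,|1-g(\mu)|&\leq10\,t(1-\mu)+2\cdot4^{-m}.\label{f2}
\end{align}
\end{lemma}
\begin{proof}
Write $\mu=\sin\phi$ with $|\phi|\leq\pi/2$, so that $|T_\ell(\mu)|=|\sin\ell\phi|$. The ratio $\sin(\ell\phi)/(\ell\sin\phi)$ is the average of $\cos2j\phi$ over $|j|\leq(\ell-1)/2$. Hence $0\leq s\leq1$, $s\leq\ell^2\phi^2\leq3\mu^2/t^2$ and $1-s\leq t^2/\mu^2$. As $g$ is a binomial tail probability,
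\begin{equation*}
0\leq g\leq\min(1,2s,(4s)^m),\qquad1-g\leq(4(1-s))^m .
\end{equation*}
The left side of \eqref{f1} equals $g+tg/|\mu|$, which is at most $1+\min(t/|\mu|,6|\mu|/t)\leq4$. For $|\mu|\leq t/8$ we have $4s\leq\frac14$, and it is at most $4^{-m}+4^{1-m}\cdot12|\mu|/t\leq7\cdot4^{-m}$. The left side of \eqref{f2} is at most $2\cdot4^{-m}$ for $|\mu|\geq4t$, and at most $5t\leq10t(1-\mu)$ otherwise.
\end{proof}

The \textbf{sharpened GNW} estimator is
\begin{equation*}
\hat f_{S}=G\big(q(P)Y\big).
\end{equation*}
It is a linear read-out. It is also a rule of depth $4m\ell$, because row $i$ of $P$ is determined by the edges at $i$ and at its neighbours. It uses the model only through the numbers $D$, $\Lambda$, $\ell$ and $m$.

\begin{theorem}{\textbf{(Risk of the sharpened GNW)}}\label{upper}
Suppose that Assumptions \ref{A1}, \ref{A2}, \ref{A3} and Equation \eqref{regime} hold. Let $\ell$ be the largest odd integer not exceeding $\min(\sqrt D/C_*,\,9(h/\tau)^\beta)$. Then, for all $f\in\Sigma$,
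\begin{equation*}
\Risk(\hat f_S,f)\leq C\big(n^{-\frac{2a}{2a+d}}+h^{2a}D^{-a/\beta}\big).
\end{equation*}
\end{theorem}
\begin{proof}
For $D_0$ large we have $\ell\geq9$, and $1/R$ is of order $\max(\tau,hD^{-1/(2\beta)})$. It therefore suffices to bound the risk by $C(R^{-2a}+R^d/n)$.

Let $e=q(P)Y-w^*$, so that $\hat f_S=G(w^*)+G(e)$. The term $G(w^*)$ is controlled by Lemma \ref{ideal}. With $r=f-Pw^*$ we have $Y=Pw^*+r+\epsilon$, and hence
\begin{equation*}
e=q(P)r+q(P)\epsilon-(I-g(P))w^* .
\end{equation*}
In view of Lemma \ref{transfer}, we bound these three terms on $\Ev$ in the norm $\|v\|_*=\|Pv\|_n+t\|v\|_n$.

First, \eqref{f1} gives $\|q(P)r\|_*\leq C\|r\|_n$. Second, the noise is independent of $P$ and $\Ev$. Averaging over it and using \eqref{f1} and Lemma \ref{spectrum}(c), we get
\begin{equation*}
\E_\epsilon\|q(P)\epsilon\|_*^2\leq\frac{C\sigma^2}n\sum_\mu(|\mu|+t)^2q(\mu)^2\leq C\Big(\frac{R^d}n+16^{-m}\Big),
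\end{equation*}
where the sum runs over the eigenvalues of $P$. Third, $(I-P)w^*=(w^*-f)+r$, so \eqref{f2} gives
\begin{equation*}
\|(I-g(P))w^*\|_*\leq C\big(t\|w^*-f\|_n+\|r\|_n+4^{-m}\|w^*\|_n\big).
\end{equation*}
Now $16^{-m}D\leq h^2/D\leq R^{-2a}$. Lemmas \ref{ideal}, \ref{insample} and \ref{transfer} then yield
\begin{equation*}
\E[G(e)^2\I(\Ev)]\leq C(R^{-2a}+R^d/n).
\end{equation*}
Finally, we always have $\hat f_S^2\leq n\|q(P)Y\|_n^2\leq CnD\|Y\|_n^2$. The complement of $\Ev$ thus contributes at most $Cn^{-8}$ to the risk.
\end{proof}

\section{Estimating the Positions}\label{sec:pos}

We now check that the resolution limit comes from the methods and not from the data. The comparison estimator uses a spectral embedding followed by $k$-means, in the spirit of \cite{Tang,LeiRinaldo}.

In this section $A'$, $\bar A$, $\|\cdot\|_n$, $N$, $D$ and $\Ev$ refer to the graph on all $n+1$ nodes. Let $\ell$ be a large constant, fixed in the proof, and let $F=(A'/D-t)_+$ in the sense of the spectral calculus. The row $F_i$ serves as the position of node $i$.

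For a partition of the nodes, let $\Pi$ be the matrix that averages within groups. Given $\rho>0$, choose a partition into at most $\lceil1/\rho\rceil^d$ groups that minimises the Frobenius norm $\|(I-\Pi)F\|_{\mathrm F}$, breaking ties uniformly at random. Set $\hat f_{\mathrm{pos}}=\sum_{j\geq1}\Pi_{0j}Y_j$.

\begin{proposition}\label{pos}
Suppose that Assumptions \ref{A1}, \ref{A2} and Equation \eqref{regime} hold. If $h/\sqrt D\leq\rho\leq h$, then for all $f\in\Sigma$,
\begin{equation*}
\Risk(\hat f_{\mathrm{pos}},f)\leq C\Big(\rho^{2a}+\frac{\rho^2}{h^2}+\frac1{n\rho^d}\Big).
\end{equation*}
\end{proposition}
\begin{proof}
We work on $\Ev$. Let $\bar F=(\bar A/D-t)_+$ and $\omega_{ij}=\min(1,\|X_i-X_j\|/h)$. Consider $u=\kappa(\cdot-X_i)-\kappa(\cdot-X_j)$. By Plancherel's formula, $\|u\|_2^2$ is of order $h^{-d}\omega_{ij}^2$. Since $K$ is even and $C^2$, we also have $\|u\|_H^2=2\kappa(0)-2\kappa(X_i-X_j)\leq Ch^{-d}\omega_{ij}^2$. For $\mu\geq0$ we have $\mu^2-2t\mu\leq(\mu-t)_+^2\leq\mu^2$, and therefore
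\begin{equation*}
\|u\|_n^2-2t\|u\|_H^2\leq(n+1)\|\bar F_i-\bar F_j\|^2\leq\|u\|_n^2 .
\end{equation*}
By Lemma \ref{spectrum}(b), we can fix the constant $t=1/\ell$ so small that
\begin{equation}\label{bilip}
c\,\omega_{ij}^2\leq N\|\bar F_i-\bar F_j\|^2\leq C\omega_{ij}^2 .
\end{equation}

Let $v$ and $\bar v$ be eigenvectors of $A'/D$ and $\bar A/D$. Since $(\mu-t)_+$ is $1$-Lipschitz, $|v^\top(F-\bar F)\bar v|\leq|v^\top(A'-\bar A)\bar v|/D$. The left side vanishes unless one of the two eigenvalues exceeds $t$. Summing over orthonormal eigenbases and using Lemma \ref{spectrum}(a) and (c), we get
\begin{equation*}
\|F-\bar F\|_{\mathrm F}^2\leq Ch^{-d}/D\leq Ch^{-d}\rho^2/h^2 .
\end{equation*}
For every partition, $\|(I-\Pi)\bar F\|_{\mathrm F}^2=\frac12\sum_{i,j}\Pi_{ij}\|\bar F_i-\bar F_j\|^2$. For the partition into latent cubes of side $1/\lceil1/\rho\rceil$, this is at most $Ch^{-d}\rho^2/h^2$ by \eqref{bilip}. By the triangle inequality, the same bound holds for the chosen partition. Using \eqref{bilip} again,
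\begin{equation*}
\frac1{n+1}\sum_{i,j}\Pi_{ij}\omega_{ij}^2\leq C\rho^2/h^2 .
\end{equation*}
Since $(f(X_i)-f(X_j))^2\leq h^{2a}\omega_{ij}^{2a}+4\omega_{ij}^2$, Jensen's inequality gives $\|(I-\Pi)f\|_n^2\leq C(\rho^{2a}+\rho^2/h^2)$. Outside $\Ev$ this norm is at most $1$.

The nodes are exchangeable and $\Pi$ is independent of the noise, so
\begin{equation*}
\Risk(\hat f_{\mathrm{pos}},f)\leq2\,\E\|(I-\Pi)f\|_n^2+(2+\sigma^2)\,\E[\Pi_{00}].
\end{equation*}
Finally, $\E[\Pi_{00}]=\E[\operatorname{tr}\Pi]/(n+1)\leq C/(n\rho^d)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Let $\Mm_{\mathrm{lin}}$, $\Mm_{L,B}$ and $\Mm_{\mathrm{all}}$ denote $\inf_{\hat f}\sup_{f,p}\Risk(\hat f,f)$, with the infimum taken over linear read-outs, over $(L,B)$-networks and over all estimators respectively. The supremum is over $f\in\Sigma$ and $p_0\leq p\leq1/p_0$. We write $\asymp$ for equality up to constant factors.

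\begin{theorem}{\textbf{(The resolution limit)}}\label{main}
Suppose that Assumptions \ref{A1}, \ref{A2}, \ref{A3} and Equation \eqref{regime} hold, and set
\begin{equation*}
\Risk_*=n^{-\frac{2a}{2a+d}}+h^{2a}D^{-a/\beta}.
\end{equation*}
\begin{enumerate}
\item[(i)] $\Mm_{\mathrm{lin}}\asymp\Risk_*$.
\item[(ii)] If $\alpha BD^{2L-1}\leq c$, then
\begin{equation*}
\Mm_{L,B}\geq c\Big(n^{-\frac{2a}{2a+d}}+\big(h^{2\beta}/D\big)^{\frac{aL}{a+\beta L}}\Big)\geq c\,\Risk_* .
\end{equation*}
If in addition $L\geq C\sqrt D\log(D/h)$, then $\Mm_{L,B}\asymp\Risk_*$.
\item[(iii)] $\Mm_{\mathrm{all}}\leq Ch^{-2}\big(n^{-\frac{2a}{2a+d}}+h^{2a}D^{-a}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (i) and (ii) are Theorem \ref{upper}. Part (iii) is Proposition \ref{pos} with $\rho=\max(\tau,h/\sqrt D)$.

If all positions are revealed, the graph carries no further information on $f$. For uniform design and Gaussian noise, every estimator then has worst-case risk at least $cn^{-2a/(2a+d)}$ \cite[Theorem 3.2]{GKKW}. The functions used in that proof are sums of small bumps inside the unit cube, so the bound holds on the torus.

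For (i), take a wave \eqref{wave} with $\|\xi\|=\lceil C_2D^{1/(2\beta)}/h\rceil$ and $\delta=\|\xi\|^{-a}/(2\pi)$. For a large constant $C_2$, Assumption \ref{A1} makes $D\lambda(\xi)^2$ small, and Theorem \ref{lin} gives the lower bound $ch^{2a}D^{-a/\beta}$.

For (ii), define $r<1$ by $r^{2\beta+2a/L}=h^{2\beta}/D$, and take $\|\xi\|=\lceil C_2/r\rceil$. For $C_2$ large, Assumption \ref{A1} gives
\begin{equation*}
\Gamma(\xi)\leq CD(h\|\xi\|)^{-2\beta}\leq\tfrac12r^{-2a/L},\qquad\text{so that}\qquad\sum_{s=1}^L\Gamma(\xi)^s\leq r^{-2a}.
\end{equation*}
With $\delta=cr^a$, the wave belongs to $\Sigma$ and satisfies \eqref{weak}. Theorem \ref{net} gives the lower bound $cr^{2a}=c(h^{2\beta}/D)^{aL/(a+\beta L)}$. Finally, $aL/(a+\beta L)<a/\beta$.
\end{proof}

For an example, fix $h$ and $\eta\in(0,1)$, and let $D\leq(\log n)^{2-\eta}$ and $B\leq n^{1-\eta}$. For large $n$, both conditions in (ii) hold on the nonempty range
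\begin{equation*}
C\sqrt D\log(D/h)\leq L\leq\frac{\eta\log n}{3\log D}.
\end{equation*}
This gives the table in the introduction. At smaller depths, each additional layer makes new functions predictable.

\begin{corollary}{\textbf{(Depth hierarchy)}}
Suppose that Assumptions \ref{A1} and \ref{A3} hold and $p\equiv1$. Fix $h$ and $L$, and let $D\to\infty$ with $\alpha BD^{2L+1}\to0$. There are nonzero functions $f_n\in\Sigma$ on which every $(L,B)$-network has risk at least $c\|f_n\|_2^2$ for large $n$, while some rule of depth $L+1$ has risk $o(\|f_n\|_2^2)$.
\end{corollary}
\begin{proof}
Take a wave with $\|\xi\|=\lceil D^s\rceil$ and $\delta=\|\xi\|^{-a}/(2\pi)$, where
\begin{equation*}
\frac L{2a+2\beta L}<s<\frac{L+1}{2a+2\beta(L+1)}.
\end{equation*}
Both $\Gamma(\xi)$ and $D\lambda(\xi)^2$ are of order $D^{1-2\beta s}\to\infty$. Moreover $\delta^2\Gamma(\xi)^L\to0$ and $\delta^2(D\lambda(\xi)^2)^{L+1}\to\infty$. Apply Theorem \ref{net} at depth $L$, and Proposition \ref{waveupper} at depth $L+1$ with $\eta\to0$ slowly.
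\end{proof}

\begin{remark}\textbf{Smooth kernels.}
The lower bounds do not use Assumption \ref{A3}, and neither does Proposition \ref{pos}. Let $K$ be infinitely differentiable with $\widehat K\geq0$, and let $h$ be fixed. Then Assumption \ref{A1} holds for every $\beta$. Linear read-outs, and networks with $\alpha BD^{2L-1}\leq c$, therefore have worst-case risk at least $D^{-o(1)}$. Estimating the positions still achieves $O(n^{-2a/(2a+d)}+D^{-a})$.
\end{remark}

\begin{remark}\textbf{Random geometric graphs.}
Let $K$ be the indicator of the unit ball and $\alpha\leq\frac12$. Assumption \ref{A1} holds with $\beta=(d+1)/2$, and the proofs of the lower bounds in (i) and (ii) apply unchanged. In addition, $\widehat K$ is Lipschitz and has a zero, so $|\lambda(\xi)|\leq Ch$ for some $\xi$ with norm of order $1/h$. If $D_0\leq D\leq c/h^2$ and $h\geq\tau$, Theorem \ref{lin} gives $\Mm_{\mathrm{lin}}\geq ch^{2a}$. No linear read-out then has a risk of smaller order than the squared bias bound of GNW.
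\end{remark}

\begin{remark}\textbf{The size of the network.}
Some bound on $B$ is necessary. With enough bits to store the labelled graph and accurately rounded labels, a rule of depth one can run the estimator of Section \ref{sec:pos}. For fixed $h$, Theorem \ref{net} allows $B$ of order $n/D^{2L}$.
\end{remark}

\chapter*{Conclusion}

Repeated mean aggregation gives GNW a tunable bandwidth, which can be lowered from $h$ to $hD^{-1/(2\beta)}$. In the worst case, out-of-sample spectral regression cannot go further, and neither can a nonlinear network with $\alpha BD^{2L-1}\leq c$. Estimating the latent positions does go further, and improves the rate by a power of the degree.

Several questions remain open. At fixed depth, we have matched the threshold behind the exponent $aL/(a+\beta L)$ only on single waves, and not on the whole H\"older class. The bound for nonlinear networks requires a sparse graph. Spectral methods that are refitted after inserting node $0$ need not belong to either of our classes. Finally, we have worked on the torus, and deconvolution near the boundary of a latent domain would need a separate analysis.

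\end{document}
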